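# Exact oracle bounds for language learning from examples and from queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Lange and Zilles arranged eight models of learning recursively enumerable (r.e.) languages, from text or from queries, in a hierarchy. For uniformly r.e. target classes they decided every relation but one: are superset queries stronger than disjointness queries when the queried sets may be r.e. in the halting problem?

We prove that they are. Such superset queries suffice for every uniformly r.e. class that satisfies Angluin's tell-tale condition. Moreover, for an r.e. set $E$, the two query models are separated by a uniformly r.e. class of $E$-recursive languages if and only if $E$ is not low$_2$. In particular, this is the only separation of the models on uniformly r.e. classes that needs non-recursive languages.

We also extend the comparison to arbitrary oracles. For each of the eight models, we determine exactly which oracles allow it to be simulated on uniformly r.e. classes by disjointness queries, by superset queries, by limit learners, and by conservative learners. For example, disjointness queries replace all limit learners precisely when the oracle has PA degree. For arbitrary classes we obtain criteria with an oracle on each side of the inclusion, and an equality between a query model and a Gold-style model.

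*Key words:* Inductive inference, query learning, tell-tale sets, Turing degrees

## 1 Introduction

A learner can obtain information about an unknown language in different ways. In Gold's model [7], it reads an enumeration of the language and may revise its conjecture finitely often. In Angluin's model [2], it questions a teacher and then commits to one conjecture. Lange and Zilles [12] discovered that, on indexable classes of recursive languages, several versions of the first model have exactly the power of versions of the second.

Jain, Lange and Zilles [8] carried this comparison over to arbitrary classes of r.e. languages. Most of the equalities became proper inclusions. The two strongest types in their hierarchy use disjointness queries and superset queries about sets that are r.e. in the halting problem $K$. To locate the cause of the separations, they also considered uniformly r.e. classes. They settled all relations there except the one between these two types, which they posed as an open question.

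That hierarchy involves only the oracles $\emptyset$ and $K$. So there is a second question. When one kind of learner cannot replace another, exactly how much computational power does it lack?

This paper answers the first question, and answers the second for four kinds of learners. The results are as follows.

- Superset queries about $K$-r.e. sets learn a uniformly r.e. class if and only if its members have tell-tales. Disjointness queries are strictly weaker. For r.e. $E$, the difference shows on classes of $E$-recursive languages if and only if $E$ is not low$_2$ (Theorem 10).
- For every r.e. $E$, we find the exact oracles needed to learn all uniformly r.e. classes of $E$-recursive languages with tell-tales. For superset queries the answer is independent of $E$. For disjointness queries it is not (Theorem 9).
- For each of the eight types in [8], we find the exact oracles with which either kind of query learner, a limit learner, or a conservative learner can simulate it on uniformly r.e. classes (Theorem 11).
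- For arbitrary classes, we prove equalities between query types and Gold-style types (Theorems 2 and 3), and exact criteria for inclusions (Theorems 4 and 6).

Our main tool is a variant of the tell-tale characterizations of Angluin [1] and of de Jongh and Kanazawa [5]; see also Zeugmann and Lange [16]. For indexable classes, the tell-tale condition is equivalent to behaviorally correct learnability, by Baliga, Case and Jain [3]. By [12] it therefore characterizes both query types over $K$ on those classes.

Two other results are close to ours. The universal learner of Stephan and Terwijn [15] shows that the oracle $K'$ suffices to learn in the limit every uniformly r.e. class with tell-tales. Gao, Jain and Stephan [6] showed that, on classes of infinite languages, conservative partial learning equals limit learning with oracle $K$. This is a forerunner of Theorem 3. Oracles for Gold-style learners were studied by Jain and Sharma [9] and by Kummer and Stephan [11]. Our tables include comparisons between two Gold-style types for completeness; our contribution concerns the query types.

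## 2 Preliminaries

We follow Soare [14] for recursion theory. Words are identified with natural numbers, $\langle\cdot,\cdot\rangle$ is a recursive pairing function, and $F_k$ is the finite set with canonical index $k$. Finite sets are always given by canonical indices. The symbol $\subset$ denotes proper inclusion.

The $e$-th $A$-r.e. set is $W_e^A$, and $W^A_{e,s}$ is its finite part enumerated in $s$ steps. We write $W_e=W_e^\emptyset$, $A'=\{i\mid i\in W_i^A\}$, and $K=\emptyset'$. If $A\le_T B$, then $A$-r.e. indices can be translated recursively into $B$-r.e. indices. We use Post's theorem freely. We also use that $\{i\mid W_i^A\text{ is infinite}\}$ is $\Pi_2^A$-complete under recursive many-one reductions.

A set $A$ is *high* if $K'\le_T A'$; we do not require $A\le_T K$. An r.e. set $E$ is *low$_2$* if $E''\le_T K'$. A set has *PA degree* if it computes a function $b:\mathbb N\to\{0,1\}$ with $b(x)\ne\varphi_x(x)$ whenever $\varphi_x(x)$ is defined.

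As in [8], a *class* consists of non-empty r.e. languages. It is *uniformly r.e.* if it equals $\{W_{f(i)}\mid i\in\mathbb N\}$ for a recursive $f$. A *tell-tale* for $L\in\mathcal C$ is a finite $D\subseteq L$ such that no $L'\in\mathcal C$ satisfies $D\subseteq L'\subset L$. We say that $\mathcal C$ *has tell-tales* if each member has one.

Our examples use the sets
$$C_i=\{\langle i+1,x\rangle\mid x\in\mathbb N\},\qquad C_i^n=\{\langle i+1,x\rangle\mid x\le n\},\qquad O=\{\langle0,x\rangle\mid x\in\mathbb N\}.$$

### 2.1 Gold-style language learning

A *text* for $L$ is an infinite sequence $t$ with range $L$. Put $t_n=(t(0),\dots,t(n))$. The set of entries of a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$.

An *inductive inference machine* (IIM) maps finite sequences to hypotheses. It learns $\mathcal C$ *in the limit* if, on every text for every $L\in\mathcal C$, its hypotheses converge to one index of $L$. It is *conservative* if, on such texts, it abandons a hypothesis only after reading a word outside the hypothesized set. It learns *behaviorally correctly* if, on such texts, almost all its hypotheses are indices of the target.

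The types $\mathit{LimTxt}[A]$ and $\mathit{ConsvTxt}[A]$ consist of the classes learned in the limit by an $A$-recursive IIM and by a conservative $A$-recursive IIM, respectively. Here hypothesis $e$ means $W_e$. We omit $[\emptyset]$. The type $\mathit{BcTxt}$ is defined with recursive IIMs and the same hypotheses. If instead $e$ means $W_e^A$, limit learning by $A$-recursive IIMs gives the type $\mathit{LimTxt}_A[A]$. Clearly $\mathit{LimTxt}[A]\subseteq\mathit{LimTxt}_A[A]$.

By the usual delaying argument, limit learners are taken to be total when conservativeness is not required. For such an IIM $M$, call $\sigma$ *stable on* a set $V$ if $M(\sigma\tau)=M(\sigma)$ for all finite sequences $\tau$ over $V$. A *stabilizing sequence* for $L$ is a sequence over $L$ that is stable on $L$. Every language learned by $M$ has one, by Blum and Blum [4]. Extending $\sigma$ to a text for $L$ gives the following observation.

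**(S)** If $M$ learns $L$, $\mathrm{content}(\sigma)\subseteq L\subseteq V$, and $\sigma$ is stable on $V$, then $M(\sigma)$ is an index of $L$.

For $A$-recursive $M$, the relation "$\sigma$ is stable on $W_e$" is $\Pi_1^A$, and hence decidable in $A'$.

### 2.2 Language learning via queries

A *query learner over $A$* is an algorithm without oracle whose queries and hypothesis are interpreted in $(W_e^A)_{e\in\mathbb N}$. For target $L$, a *superset query* $e$ asks whether $L\subseteq W_e^A$. A *disjointness query* asks whether $L\cap W_e^A=\emptyset$. All queries are restricted, that is, the reply is only 'yes' or 'no'. On each member of its class the learner must halt with a correct hypothesis.

The resulting types are $\mathit{SupQ}_A$ and $\mathit{DisQ}_A$. Any uniformly $A$-r.e. hypothesis space can be compiled into $(W_e^A)_{e\in\mathbb N}$. So the subscripts $\emptyset$ and $K$ correspond to the subscripts 'r.e.' and '$K$-r.e.' in [8]. All our types are monotone in the Turing degree of the oracle.

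We use the following device from [8,12] throughout: *both kinds of query learner over $A$ can test membership in the target and in $A'$.* To test $x\in L$, query $\mathbb N\setminus\{x\}$ or $\{x\}$, respectively. To test $k\in A'$, query the $A$-r.e. set that is $\mathbb N$ if $k\in A'$ and empty otherwise. This works because $L\ne\emptyset$.

## 3 The known hierarchy

Figure 1 shows the main result of [8].

$$
\left.\begin{matrix}\mathit{ConsvTxt}\\ \mathit{DisQ}_\emptyset\end{matrix}\right\}
\subset\mathit{LimTxt}\subset
\left\{\begin{matrix}\mathit{BcTxt}\\ \mathit{SupQ}_\emptyset=\mathit{ConsvTxt}[K]\end{matrix}\right\}
\subset\mathit{LimTxt}[K]\subset\mathit{DisQ}_K\subset\mathit{SupQ}_K
$$

*Fig. 1. The hierarchy for arbitrary classes. Types written above one another are incomparable.*

On uniformly r.e. classes, $\mathit{LimTxt}[K]$ and $\mathit{DisQ}_K$ coincide [8, Theorem 10]. All separations further to the left are witnessed by uniformly r.e. classes of recursive languages. The open question is whether the rightmost inclusion stays proper.

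## 4 Learning classes of r.e. languages

In this section the target classes need not be enumerable. We first describe the learning types in common terms. We then derive equalities and exact criteria for inclusions.

### 4.1 Tell-tale systems

Let $D$ be finite. A pair $(D,V)$ *fits* a set $L$ if $D\subseteq L\subseteq V$. It is *sound* for $\mathcal C$ if every member of $\mathcal C$ that it fits equals $V$. A *system* for $\mathcal C$ is a set of sound pairs such that each member of $\mathcal C$ is fitted by one of them. A class with a system has tell-tales.

In a system *over $A$*, the second components are given by $A$-r.e. indices. Let $\mathit{TT}(X,A)$ be the collection of classes with an $X$-r.e. system over $A$. Put $\mathit{TT}(X)=\mathit{TT}(X,\emptyset)$. The next lemma adapts arguments of [1,5,8,12] to this notation.

**Lemma 1** *Let $A$ be any oracle.*

1. *$\mathit{SupQ}_A=\mathit{TT}(A',A)$.*
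2. *$\mathit{DisQ}_A\subseteq\mathit{LimTxt}_A[A]\subseteq\mathit{TT}(A',A)$. Also $\mathit{LimTxt}[A]\subseteq\mathit{TT}(A')$ and $\mathit{ConsvTxt}[A]\subseteq\mathit{TT}(A)$.*
3. *Let $R$ be an $A'$-r.e. set of triples $(D,e,d)$, each with $W_d^A=\overline{W_e}$. If the pairs $(D,W_e)$ form a system for $\mathcal C$, then $\mathcal C\in\mathit{LimTxt}[A]\cap\mathit{DisQ}_A$.*
4. *If $K\le_T A$, then $\mathit{LimTxt}[A]=\mathit{TT}(A')\subseteq\mathit{DisQ}_A$ and $\mathit{ConsvTxt}[A]=\mathit{TT}(A)$.*

*Proof.*

*ad 1.* A superset learner can enumerate an $A'$-r.e. system and test whether each pair $(D,V)$ fits the target. It returns $V$ for the first pair that does.

Conversely, let $M$ learn $\mathcal C$ with superset queries. Enumerate all finite answer sequences on which $M$ halts. For each such run, let $V$ be the intersection of the hypothesized set with all queried sets answered 'yes'. List $(D,V)$ for every finite $D$ that is contained in none of the queried sets answered 'no'. This list is $A'$-r.e.

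If $(D,V)$ fits $L\in\mathcal C$, all answers of the run are true for $L$. So the hypothesized set is $L$, and $V=L$. Moreover, the true run on $L$ gives a fitting pair: put into $D$ one word of $L$ outside each queried set answered 'no'.

*ad 2.* Given a disjointness learner, an IIM on input $t_n$ simulates it for $n$ steps. It answers query $q$ with 'no' exactly if $W^A_{q,n}$ meets $\mathrm{content}(t_n)$. It copies the resulting hypothesis, or outputs $0$ if there is none. For large $n$ this is the true run, which proves the first inclusion.

Given a limit learner $M$, let $V_\sigma$ be the set denoted by $M(\sigma)$. List $(\mathrm{content}(\sigma),V_\sigma)$ whenever $\sigma$ is stable on $V_\sigma$. This condition is $\Pi_1^A$ for either hypothesis space. The pairs are sound by (S), and stabilizing sequences supply fitting pairs.

For a conservative $M$, list this pair whenever $M(\sigma)$ is defined. If it fits $L\in\mathcal C$, then $M$ never changes its mind after $\sigma$ on a text for $L$. Hence $V_\sigma=L$. Any correct conjecture on a text for $L$ supplies a fitting pair.

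*ad 3.* A disjointness learner searches $R$ for a triple with $D\subseteq L$ and $L\cap W_d^A=\emptyset$, and returns an index of $W_e$.

For the IIM, choose an $A$-recursive $Q$ with $p\in R\iff\exists u\,\forall v\,Q(p,u,v)$. On input $t_n$, take the pair $(p,u)$ of least code at most $n$, where $p=(D,e,d)$, such that
$$(\forall v\le n)\,Q(p,u,v),\qquad D\subseteq\mathrm{content}(t_n),\qquad \mathrm{content}(t_n)\cap W^A_{d,n}=\emptyset.$$
Output $e$, or $0$ if there is no such pair. For fixed $(p,u)$ the outcome of this test is eventually constant. It is eventually positive exactly if $u$ witnesses $p\in R$ and $(D,W_e)$ fits the target. So the IIM converges correctly.

*ad 4.* An $A$-r.e. index of $\overline{W_e}$ can now be computed from $e$. Thus the first assertion follows from (2) and (3).

For the second, let $p_0,p_1,\dots$ be an $A$-recursive listing of a system over $\emptyset$. The IIM starts with an index of $\emptyset$. It keeps its hypothesis while the data lie in the hypothesized set, which $K$ decides. Otherwise, on input $t_n$, it adopts the second component of the first of $p_0,\dots,p_n$ that fits $\mathrm{content}(t_n)$. If none fits, it returns to the index of $\emptyset$.

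This IIM is conservative. Suppose $p_k$ fits the target. From some point on, $p_k$ fits the data, so every new choice is among $p_0,\dots,p_k$. An abandoned pair is never chosen again. Hence the IIM settles on a pair that fits the target. □

### 4.2 Equalities between the two approaches

The inclusion $\mathit{LimTxt}[K]\subset\mathit{DisQ}_K$ in Figure 1 is proper only because the two types use different hypothesis spaces. With a common space, equality holds for all classes.

**Theorem 2** *If $K\le_T A$, then $\mathit{DisQ}_A=\mathit{LimTxt}_A[A]$.*

*Proof.* One inclusion is in Lemma 1(2). For the other, let $M$ be a $\mathit{LimTxt}_A[A]$-learner for the class, and let $L$ be the target. The query learner searches for $\sigma$ and $e$ such that $\sigma$ is stable on $W_e$, $\mathrm{content}(\sigma)\subseteq L$, and $L\cap\overline{W_e}=\emptyset$. These conditions are tested with $A'$, with membership tests, and with one disjointness query, respectively.

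A stabilizing sequence for $L$ and an r.e. index of $L$ pass the tests. For any pair that passes, $M(\sigma)$ is correct by (S), and the learner returns it. □

Superset queries gain a whole jump, provided the finite members of the class are not too hard to list. The case $A=\emptyset$ for classes of infinite languages is essentially the result of Gao, Jain and Stephan [6] in different terms. Letting a conjecture grow while a $\Pi_2$ condition is confirmed is a familiar technique from partial learning. For Section 5 it is essential to admit finite languages as well.

**Theorem 3** *For every $A$, $\mathit{SupQ}_A\subseteq\mathit{LimTxt}[A']$. Conversely, suppose $\{k\mid F_k\in\mathcal C\}$ is r.e. in some $Y$ with $Y'\le_T A'$. Then $\mathcal C\in\mathit{LimTxt}[A']$ implies $\mathcal C\in\mathit{SupQ}_A$.*

*Proof.* By Lemma 1, the two types are $\mathit{TT}(A',A)$ and $\mathit{TT}(A'')$.

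*Part 1: the inclusion.* In an $A'$-r.e. system over $A$, replace $(D,W_q^A)$ by all pairs $(D,W_e)$ with $W_e=W_q^A$. This equality is decidable in $A''$. Since the targets are r.e., the result is again a system.

*Part 2: the converse.* Let $R$ be an $A''$-r.e. system for $\mathcal C$ over $\emptyset$. As $R$ is $\Sigma_3^A$, there is a recursive $g$ with
$$(D,e)\in R\iff(\exists u)\,[\,W^A_{g(D,e,u)}\text{ is infinite}\,].$$
Define the uniformly $A$-r.e. sets
$$V_{D,e,u}=\{x\in W_e\mid x<\mathrm{card}(W^A_{g(D,e,u)})\}.$$
Call $(D,e)$ *safe* if no finite $F\in\mathcal C$ satisfies $D\subseteq F\subset W_e$. Failure of safety is $Y$-r.e., so $A'$ decides safety. List $(D,V_{D,e,u})$ for all safe $(D,e)$ and all $u$.

Suppose a listed pair fits $L\in\mathcal C$. If $L$ is finite, safety gives $L=W_e$, and so $L=V_{D,e,u}$. If $L$ is infinite, then $W^A_{g(D,e,u)}$ is infinite. Hence $(D,e)\in R$ and $V_{D,e,u}=W_e$, and soundness of $R$ gives $L=V_{D,e,u}$. So all listed pairs are sound.

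Every $(D,e)\in R$ is safe, because it is sound, and $V_{D,e,u}=W_e$ for some $u$. So every member of $\mathcal C$ is fitted by a listed pair. □

### 4.3 Results for arbitrary oracles

By Figure 1, disjointness queries over $K$ replace all limit learners, while those over $\emptyset$ do not even replace all conservative learners. The exact requirement is the same for both tasks. It can be met with $A'\equiv_T K$, by the low basis theorem of Jockusch and Soare [10].

**Theorem 4** *The following are equivalent.*

*(a) $A$ has PA degree.*

*(b) $\mathit{LimTxt}\subseteq\mathit{DisQ}_A$.*

*(c) Every uniformly r.e. class in $\mathit{ConsvTxt}$ belongs to $\mathit{DisQ}_A$.*

*Proof.* Clearly (b) implies (c).

*Part 1: (a) implies (b).* Let $M$ be a total recursive limit learner for $\mathcal C$. For each $\sigma$, consider the sets $Y\supseteq W_{M(\sigma)}$ on which $\sigma$ is stable. Any violation of these conditions is witnessed, in an r.e. manner, by a finite part of the characteristic function of $Y$. So these sets are the infinite paths of a recursive binary tree $T_\sigma$, uniformly in $\sigma$.

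If $\sigma$ is stable on $W_{M(\sigma)}$, then $T_\sigma$ is infinite. In this case $A$ computes a path $Y_\sigma$, uniformly, by the following standard procedure. Let $b\le_T A$ witness that $A$ has PA degree. At a node $\rho$, compute an index $x$ such that $\varphi_x(x)$ searches for, and returns, a bit $j$ for which $\rho j$ has only finitely many extensions in $T_\sigma$. Move to $\rho\,b(x)$. If $\rho$ has infinitely many extensions, so does this successor.

On target $L$, the query learner searches for a $\sigma$ that is stable on $W_{M(\sigma)}$ and satisfies $\mathrm{content}(\sigma)\subseteq L$ and $L\cap\overline{Y_\sigma}=\emptyset$. It returns an index of $W_{M(\sigma)}$. A stabilizing sequence for $L$ qualifies, and every qualifying sequence gives a correct hypothesis by (S).

*Part 2: (c) implies (a).* Let
$$L=\{2x+j\mid j\in\{0,1\},\ \varphi_x(x)=j\}.$$
Let $\mathcal C$ consist of $L$ and all finite sets that contain $\{2x,2x+1\}$ for some $x$. This class is uniformly r.e. A conservative learner conjectures $L$ until the data contain such a pair, and conjectures the set of data from then on.

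Consider the run of a disjointness learner for $\mathcal C$ on $L$. Let $V$ be the union of the queried sets answered 'yes'. It is $A$-r.e. and disjoint from $L$. Choose a finite $D\subseteq L$ that meets every queried set answered 'no'.

For every $x$, the set $V$ meets $\{2x,2x+1\}$. Otherwise the same run would occur on $D\cup\{2x,2x+1\}$, a member of $\mathcal C$ different from $L$. So $A$ can find a bit $b(x)$ with $2x+b(x)\in V$. As $V\cap L=\emptyset$, we have $b(x)\ne\varphi_x(x)$. □

The remaining lower bounds use two simple obstacles to learning. The first is a classical example, see [13]. The second is an effective form of Gold's argument about ascending chains [7].

**Lemma 5**

1. *For non-empty r.e. $E$, the class $\mathcal K_E=\{E\cup\{x\}\mid x\in\mathbb N\}$ is uniformly r.e. and lies in $\mathit{TT}(\emptyset)\cap\mathit{BcTxt}$. If it lies in $\mathit{DisQ}_A$ or in $\mathit{LimTxt}[A]$, then $E\le_T A$.*
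2. *Let $\mathcal C\in\mathit{TT}(X,A)$, where $A\le_T X$. There is an $X$-r.e. set $N$ such that $(i,n)\in N$ implies $C_i^n\notin\mathcal C$, and $C_i\in\mathcal C$ implies $(i,n)\in N$ for some $n$.*

*Proof.*

*ad 1.* The pairs $(\{x\},E\cup\{x\})$ form a system. Conjecturing $E\cup\mathrm{content}(t_n)$ is behaviorally correct. Under either assumption the class has a $\mathit{LimTxt}_A[A]$-learner. Let $\sigma$ be a stabilizing sequence for $E$. Then $x\notin E$ exactly if $\sigma$ is not stable on $E\cup\{x\}$. So $\overline E$ is $A$-r.e.

*ad 2.* Put $(i,n)$ into $N$ if the system contains a pair $(D,V)$ with $D\subseteq C_i^n$ and $C_i^{n+1}\subseteq V$. Soundness gives the first property. A pair fitting $C_i$ gives the second. □

**Theorem 6** *Let $A$ be arbitrary and $K\le_T B$. For each filled entry of Table 1, the row type is included in the column type if and only if the stated conditions hold.*

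| | $\mathit{DisQ}_A$ | $\mathit{SupQ}_A$ | $\mathit{LimTxt}[A]$ | $\mathit{ConsvTxt}[A]$ |
|---|---|---|---|---|
| $\mathit{ConsvTxt}[B]$ | $K\le A,\ B\le A'$ | $B\le A'$ | $K\le A,\ B\le A'$ | $B\le A$ |
| $\mathit{LimTxt}[B]$ | $K\le A,\ B'\le A'$ | $B'\le A'$ | $K\le A,\ B'\le A'$ | $B'\le A$ |
| $\mathit{DisQ}_B$ | – | – | $K\le A,\ B''\le A'$ | $B''\le A$ |
| $\mathit{SupQ}_B$ | $K\le A,\ B''\le A'$ | – | $K\le A,\ B''\le A'$ | $B''\le A$ |

*Table 1. Inclusions for arbitrary classes. Here $\le$ means $\le_T$. No criterion is claimed for the three dashes.*

*Proof.* Lemma 1 and Theorem 3 give $\mathit{ConsvTxt}[B]=\mathit{TT}(B)$ and
$$\mathit{ConsvTxt}[B']=\mathit{LimTxt}[B]\subseteq\mathit{DisQ}_B\subseteq\mathit{SupQ}_B\subseteq\mathit{ConsvTxt}[B''].$$
Sufficiency in row 1 follows from Lemma 1(1) and (4). Row 2 is row 1 applied to $B'$. Sufficiency in rows 3 and 4 follows from row 1 applied to $B''$. Three necessity statements remain.

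*Part 1: row 1.* The class $\mathcal K_K$ forces $K\le_T A$ in columns 1 and 3. For a set $Z$, define
$$\mathcal C_Z=\{C_i\mid i\in Z\}\cup\{C_i^n\mid i\notin Z,\ n\in\mathbb N\}.$$
It has the system consisting of all pairs $(C_i^n,C_i^n)$ and the pairs $(C_i^0,C_i)$ with $i\in Z$.

Take $Z=B\oplus\overline B$, so that $\mathcal C_Z\in\mathit{TT}(B)$. If this class belongs to the column type, then Lemma 5(2) applies, with $X=A'$ in columns 1–3 and $X=A$ in column 4. We get $Z=\{i\mid\exists n\,(i,n)\in N\}$. Hence $Z$ is $X$-r.e., and $B\le_T X$.

*Part 2: columns 3 and 4 of rows 3 and 4.* It suffices to treat row 3. Put $X=A'$ in column 3 and $X=A$ in column 4. The conditions of row 2 are necessary here too. In particular $K'\le_T B'\le_T X$.

Let $H_i=\{\langle i+1,x\rangle\mid x\le\mathrm{card}(W_i^B)\}$. Each $H_i$ is recursive, and the sequence is uniformly $B$-r.e. Membership tests reveal $i$, so $\{H_i\mid i\in\mathbb N\}\in\mathit{DisQ}_B$. By assumption and Lemma 1(2), this class has an $X$-r.e. system over $\emptyset$.

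Now $W_i^B$ is infinite exactly if the system contains a pair $(D,W_e)$ with $D\subseteq H_i$ and $W_e=C_i$. This condition is $X$-r.e. Its negation, finiteness of $W_i^B$, is $B'$-r.e. Thus $B''\le_T X$.

*Part 3: column 1 of row 4.* Row 2 gives $K\le_T A$. Take $Z=B''\oplus\overline{B''}$ and $\mathcal C=\{L\cup O\mid L\in\mathcal C_Z\}$. Adding $O$ to the second components of the system in Part 1 shows that $\mathcal C\in\mathit{TT}(B'')$. All its members are infinite, so $\mathcal C\in\mathit{SupQ}_B$ by Theorem 3.

By assumption and Lemma 1(2), $\mathcal C$ has a $\mathit{LimTxt}_A[A]$-learner. If $i\in Z$, there is a stabilizing sequence for $C_i\cup O$. If $i\notin Z$, there is none: by (S), its hypothesis would denote $C_i^n\cup O$ for all large $n$. Hence $Z$ is $A'$-r.e., and $B''\le_T A'$. □

In particular, for every $A\ge_T K$,
$$\mathit{LimTxt}[A]\subset\mathit{DisQ}_A\subset\mathit{SupQ}_A\subset\mathit{LimTxt}[A'].$$
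So the right end of Figure 1 begins an infinite strict chain.

## 5 Learning uniformly r.e. classes

For an r.e. set $E$, let $\mathbf T_E$ be the collection of uniformly r.e. classes that have tell-tales and whose members are all Turing reducible to $E$. The reductions need not be uniform. Thus $\mathbf T_\emptyset$ concerns recursive languages, and $\mathbf T_K$ contains all uniformly r.e. classes with tell-tales.

We need enumerable classes whose tell-tales are hard to find. The first construction uses the customary coding of running times by finite sublanguages, cf. [16].

**Lemma 7** *For $B\in\{\emptyset,K\}$ there is a class $\mathcal G_B\in\mathbf T_\emptyset$ such that, whenever $\mathcal G_B\in\mathit{TT}(X,A)$ and $A\le_T X$, we have $B'\le_T X\oplus B$. Moreover, $\mathcal G_\emptyset\in\mathit{DisQ}_\emptyset$ and $\mathcal G_K\in\mathit{BcTxt}$.*

*Proof.* Let $S=\{(i,n)\mid i\in W_i^B\setminus W^B_{i,n}\}$. For each $i$, only finitely many $n$ have $(i,n)\in S$. With $\star=\langle0,0\rangle$, put
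$$\mathcal G_B=\{C_i\mid i\in\mathbb N\}\cup\{C_i^n\mid(i,n)\in S\}\cup\{C_i^n\cup\{\star\}\mid i,n\in\mathbb N\}.$$
All members are recursive. A finite member is its own tell-tale, and $C_i^m$ is a tell-tale for $C_i$ when $m$ is large.

Since $S$ is $\Sigma_2$, there is a recursive $Q$ with $(i,n)\in S\iff\exists u\,\forall v\,Q(i,n,u,v)$. For each $(i,n,u)$, enumerate $C_i^n$, and add $\star$ if some $v$ falsifies $Q(i,n,u,v)$. These sets, together with all $C_i$ and all $C_i^n\cup\{\star\}$, list $\mathcal G_B$. So $\mathcal G_B\in\mathbf T_\emptyset$.

Under the stated assumption, Lemma 5(2) lets $X$ find, for each $i$, some $n$ with $(i,n)\notin S$. Then $i\in B'$ exactly if $i\in W^B_{i,n}$. Hence $B'\le_T X\oplus B$.

A disjointness learner for $\mathcal G_\emptyset$ first finds the $i$ with $C_i^0\subseteq L$. If $\star\in L$, it tests successive elements of $C_i$ until one is missing. If $\star\notin L$, it uses $K$ to find an $m$ exceeding all $n$ with $(i,n)\in S$, and tests the elements of $C_i^m$. In both cases the answers determine $L$.

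A behaviorally correct learner for $\mathcal G_K$ acts as follows on $t_m$. If $\star$ has appeared, it conjectures $\mathrm{content}(t_m)$. Otherwise it finds $i$ and the least $n$ with $\mathrm{content}(t_m)\subseteq C_i^n$. Its conjecture enumerates $C_i^n$, and enumerates all of $C_i$ once it has verified $(\forall u\le m)(\exists v)\,\neg Q(i,n,u,v)$. On target $C_i^n$ with $(i,n)\in S$, this condition is false for large $m$. On target $C_i$, the value of $n$ tends to infinity, so the condition is eventually always true. □

The second construction is the key to the separation. Its languages have an infinite common part, and a single extra word decides whether one language is contained in another.

**Lemma 8** *For every r.e. set $E$ there are a class $\mathcal S_E\in\mathbf T_E$ and a uniformly r.e. sequence $(L_i)_{i\in\mathbb N}$ of its members with the following property. If $h(i)$ is a tell-tale for $L_i$ for every $i$, then $E''\le_T h\oplus E'$.*

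*Proof.* Let $P(i,c)$ say that $c$ is the least number with $W^E_{i,c}=W_i^E$. For each $i$ there is at most one such $c$, and there is one exactly if $W_i^E$ is finite. The negation of $P$ is $E$-r.e. Choose an oracle machine $\Gamma$ such that $\Gamma^E(i,c)$ halts exactly if $P(i,c)$ fails.

Fix a recursive enumeration $E_0\subseteq E_1\subseteq\cdots$ of $E$ by finite sets. Let
$$\widehat E=\{k\mid F_k\cap E\ne\emptyset\}.$$
This set is r.e. and $E$-recursive. Put $k$ into $U_{i,c}$ if, for some $s$, the computation $\Gamma^{E_s}(i,c)$ halts within $s$ steps and $F_k$ is the set of its negatively answered oracle questions. The sets $U_{i,c}$ are uniformly r.e.

*Claim.* If $P(i,c)$ holds, then $U_{i,c}\subseteq\widehat E$. Otherwise $U_{i,c}\setminus\widehat E$ has exactly one element.

*Proof of Claim.* Let $k\in U_{i,c}\setminus\widehat E$, with witness $s$. The positive answers in $\Gamma^{E_s}(i,c)$ are true for $E$, since $E_s\subseteq E$. The negative answers are true for $E$, since $F_k\cap E=\emptyset$. So this is the computation $\Gamma^E(i,c)$. It follows that $P(i,c)$ fails and that $k$ is uniquely determined.

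Conversely, if $\Gamma^E(i,c)$ halts, the same computation occurs with oracle $E_s$ for all large $s$. Its set of negatively answered questions gives an element of $U_{i,c}\setminus\widehat E$. This proves the claim.

Let $\mathcal S_E$ consist of the following languages, for all $i$ and $c$:
$$L_i=C_i\cup\{\langle0,k\rangle\mid k\in\widehat E\},\qquad
L_{i,c}=C_i^c\cup\{\langle0,k\rangle\mid k\in\widehat E\cup U_{i,c}\}.$$
The class is uniformly r.e. By the claim, all its members are $E$-recursive, and
$$L_{i,c}\subset L_i\iff P(i,c).$$

The set $C_i^c$ is a tell-tale for $L_{i,c}$, because every other member containing it also contains $\langle i+1,c+1\rangle$. If $P(i,c)$ holds, then $L_{i,c}$ is the only proper subset of $L_i$ in the class, so $C_i^{c+1}$ is a tell-tale for $L_i$. If there is no such $c$, the empty set is a tell-tale for $L_i$. Thus $\mathcal S_E\in\mathbf T_E$.

Given $h(i)$, compute $n$ with $h(i)\cap C_i\subseteq C_i^n$. If $P(i,c)$ held for some $c\ge n$, we would have $h(i)\subseteq L_{i,c}\subset L_i$, which is impossible. So $W_i^E$ is finite exactly if $P(i,c)$ holds for some $c<n$. The oracle $E'$ decides this, and hence $E''\le_T h\oplus E'$. □

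We can now determine the oracles that make each kind of learner as strong as the tell-tale condition permits.

**Theorem 9** *Let $E$ be r.e. and let $A$ be arbitrary.*

1. *$\mathbf T_E\subseteq\mathit{SupQ}_A$ if and only if $A$ is high.*
2. *$\mathbf T_E\subseteq\mathit{DisQ}_A$ if and only if $E\le_T A$ and $E''\le_T A'$. The same criterion holds for $\mathit{LimTxt}[A]$.*
3. *$\mathbf T_E\subseteq\mathit{ConsvTxt}[A]$ if and only if $E''\le_T A$.*

*Proof.*

*Part 1: sufficiency.* Let $\mathcal C=\{W_{f(i)}\mid i\in\mathbb N\}\in\mathbf T_E$. List the triples $(D,f(i),d)$ such that $W_d^E=\overline{W_{f(i)}}$ and
$$(\forall j)\,\bigl[\,D\not\subseteq W_{f(j)}\ \ \text{or}\ \ W_{f(j)}\cap W_d^E\ne\emptyset\ \ \text{or}\ \ W_{f(i)}\subseteq W_{f(j)}\,\bigr].$$
Both conditions are $\Pi_2^E$, so the list is $E''$-r.e. Given the first condition, the second says that $(D,W_{f(i)})$ is sound. Each member of $\mathcal C$ has a tell-tale and an $E$-r.e. complement. So the pairs $(D,W_{f(i)})$ form a system, and $\mathcal C\in\mathit{TT}(E'')$.

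Sufficiency in (2) now follows from Lemma 1(3), and in (3) from Lemma 1(4).

For (1), let $K'\le_T A'$. Then $E''\le_T K''\le_T A''$, so $\mathcal C\in\mathit{TT}(A'')=\mathit{LimTxt}[A']$. The relation $W_{f(i)}=F_k$ is decidable in $K$, so the finite members of $\mathcal C$ form a $K$-r.e. set. Theorem 3 with $Y=K$ gives $\mathcal C\in\mathit{SupQ}_A$.

*Part 2: necessity.* In (1), we have $\mathcal G_K\in\mathit{TT}(A',A)$. Lemma 7 gives $K'\le_T A'\oplus K\equiv_T A'$.

In (2), Lemma 5(1) gives $E\le_T A$; this is trivial if $E$ is empty. Under either inclusion, $\mathcal S_E$ has a $\mathit{LimTxt}_A[A]$-learner. From $i$, the oracle $A'$ can find a stabilizing sequence for $L_i$. Its content is a tell-tale for $L_i$ by (S). Lemma 8 gives $E''\le_T A'\oplus E'\equiv_T A'$.

In (3), the classes $\mathcal G_\emptyset$, $\mathcal G_K$ and $\mathcal S_E$ lie in $\mathit{TT}(A)$. Lemma 7 gives first $K\le_T A$ and then $K'\le_T A$. So $A$ can search the system of $\mathcal S_E$ for a pair with $D\subseteq W_e=L_i$. Such a pair exists, and its $D$ is a tell-tale for $L_i$. As $E'\le_T K'\le_T A$, Lemma 8 gives $E''\le_T A$. □

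The case $A=K$ answers the question of [8].

**Theorem 10**

1. *A uniformly r.e. class belongs to $\mathit{SupQ}_K$ if and only if it has tell-tales.*
2. *Let $E$ be r.e. There is a uniformly r.e. class of $E$-recursive languages in $\mathit{SupQ}_K\setminus\mathit{DisQ}_K$ if and only if $E$ is not low$_2$.*

*In particular, the two types differ on uniformly r.e. classes, and agree on uniformly r.e. classes of recursive languages.*

*Proof.* Every class in $\mathit{SupQ}_K$ has a system, and hence tell-tales. The converse in (1) is Theorem 9(1) with $E=A=K$.

By (1), a class as in (2) exists exactly if $\mathbf T_E\not\subseteq\mathit{DisQ}_K$. Since $E\le_T K$, Theorem 9(2) makes this equivalent to $E''\not\le_T K'$. The last assertion follows with $E=K$ and $E=\emptyset$. □

Finally, we obtain the exact cost of simulating each type of Figure 1.

**Theorem 11** *Let $A$ be arbitrary. In Table 2, every uniformly r.e. class of the row type belongs to the column type if and only if the stated conditions hold.*

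| | $\mathit{DisQ}_A$ | $\mathit{SupQ}_A$ | $\mathit{LimTxt}[A]$ | $\mathit{ConsvTxt}[A]$ |
|---|---|---|---|---|
| $\mathit{ConsvTxt}$ | PA degree | always | always | always |
| $\mathit{DisQ}_\emptyset$ | always | always | always | $K\le A$ |
| $\mathit{LimTxt}$ | PA degree | always | always | $K\le A$ |
| $\mathit{SupQ}_\emptyset$ | $K\le A$ | always | $K\le A$ | $K\le A$ |
| each of $\mathit{BcTxt}$, $\mathit{LimTxt}[K]$, $\mathit{DisQ}_K$ | $K\le A$ | $K'\le A'$ | $K\le A$ | $K'\le A$ |
| $\mathit{SupQ}_K$ | $K\le A,\ K''\le A'$ | $K'\le A'$ | $K\le A,\ K''\le A'$ | $K''\le A$ |

*Table 2. Conditions on $A$ for inclusion on uniformly r.e. classes. Again $\le$ means $\le_T$.*

*Proof.* The entries 'always' follow from Figure 1 and monotonicity. The PA entries follow from Theorem 4. The last row is Theorem 9 with $E=K$, by Theorem 10(1).

Consider the other entries. The types in rows 2–4 are contained in $\mathit{ConsvTxt}[K]$. On uniformly r.e. classes, those in row 5 are contained in $\mathit{LimTxt}[K]$, as recalled in Section 3. So sufficiency follows from the first two rows of Table 1 with $B=K$.

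For necessity, $\mathcal K_K$ lies in $\mathit{SupQ}_\emptyset\cap\mathit{BcTxt}$. It forces $K\le_T A$ in columns 1 and 3 of rows 4 and 5. The class $\mathcal G_\emptyset\in\mathit{DisQ}_\emptyset$ forces $K\le_T A$ in column 4 of rows 2–5. In row 5, the class $\mathcal G_K\in\mathit{BcTxt}$ forces $K'\le_T A'$ in column 2, and $K'\le_T A\oplus K\equiv_T A$ in column 4. □

## 6 Discussion

With Theorem 10, all relations in Figure 1 are decided for uniformly r.e. classes. The right end of the hierarchy is
$$\mathit{LimTxt}[K]=\mathit{DisQ}_K\subset\mathit{SupQ}_K=\mathit{LimTxt}[K'],$$
and the last two types contain exactly the classes with tell-tales. Stronger oracles add nothing on these classes, in contrast to the infinite chain of Section 4.3.

Theorem 9 explains the difference between the two kinds of query. Disjointness queries need an oracle that decides the languages and whose jump finds their tell-tales. Superset queries need only a high oracle, however complex the languages are. The next result shows that enumerability of the class is essential for this, since there are high sets strictly below $K$ (see [14]).

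**Theorem 12** *If $A<_T K$, then some class of recursive languages lies in $\mathit{DisQ}_K\setminus\mathit{SupQ}_A$.*

*Proof.* Regard $R_i=W_i^{A'}$ as a set of pairs $(D,e)$. Choose an $A$-recursive $Q$ with $(D,e)\in R_i\iff\exists u\,\forall v\,Q(i,D,e,u,v)$. Let $m(n)$ be the first stage by which all elements of $K$ up to $n$ have been enumerated.

We enumerate $H_i\subseteq C_i$ with oracle $K$, uniformly in $i$. At the start of stage $n$, exactly $C_i^n$ has been enumerated. Call a triple $(D,e,u)$ *active* at this stage if its code is at most $n$, $D\subseteq C_i^n$, and $C_i^{n+1}\subseteq W^A_{e,m(n)}$. For each active triple, search for a $v$ falsifying $Q(i,D,e,u,v)$. If all searches end, enumerate $\langle i+1,n+1\rangle$ and start stage $n+1$.

Each $H_i$ is recursive, and $\mathcal C=\{H_i\mid i\in\mathbb N\}$ lies in $\mathit{DisQ}_K$ because membership tests reveal $i$. Suppose $\mathcal C\in\mathit{SupQ}_A$. Then some $R_i$ is a system for $\mathcal C$ over $A$.

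If stage $n$ for this $i$ never ends, some $(D,e)\in R_i$ has $D\subseteq H_i=C_i^n\subset W_e^A$, contrary to soundness. So $H_i=C_i$. Take a pair $(D,e)\in R_i$ fitting $C_i$, with witness $u$. The triple $(D,e,u)$ is never active. Hence the total $A$-recursive function
$$n\mapsto\min\{s\mid C_i^{n+1}\subseteq W^A_{e,s}\}$$
exceeds $m(n)$ for almost all $n$. This gives $K\le_T A$, a contradiction. □

Two problems are not settled here. One is to find exact criteria for the three empty entries of Table 1, which compare query learners over different oracles on arbitrary classes. The other is to add a column for behaviorally correct learners with an arbitrary oracle.
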